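# The volume of the umbral set in the space of phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The umbral set of a point in the space $\boldsymbol T_n$ of phylogenetic trees with $n$ leaves consists of the trees whose geodesic to that point runs through the cone point. It is known to take up $2/5$ of $\boldsymbol T_4$. We determine what happens as $n\to\infty$. For two trees drawn independently and uniformly from a ball about the cone point, the least dimension of a stratum met by their geodesic is asymptotically Poisson, with mean $17/16+1/\pi$. For all but a vanishing proportion of trees, the umbral set takes up a proportion of the space tending to $e^{-17/16-1/\pi}\approx0.2514$. We also identify the geodesic itself, with probability tending to one, and the limiting distribution of the angle between the two trees.

## 1 Introduction

Statistical methods for phylogenetic trees are often set in the space $\boldsymbol T_n$ of Billera, Holmes and Vogtmann [6]. Its points are the rooted trees with $n$ labelled leaves and with lengths on their internal edges. It is a $CAT(0)$ cone, built from one Euclidean orthant for each tree topology, and its cone point $o$ is the tree without internal edges. A geodesic in this space may pass through $o$, and so through a tree that retains nothing of either endpoint.

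In their work on central limit theorems, Barden, Le and Owen [4] call the set $\mathcal U_t$ of trees whose geodesic to $t$ passes through $o$ the *umbral set* of $t$. It is responsible for the non-Euclidean term in their limiting covariance. They observe that $\mathcal U_t$ takes up exactly $2/5$ of $\boldsymbol T_4$ for every $t\ne o$. For $\boldsymbol T_3$ the proportion is $2/3$. Their limit theorems have since been extended to all $n$ (cf. [3] & [5]), but the fate of this proportion does not appear to have been considered. One might expect it to tend to zero, since there are ever more short cuts around $o$, or to one, since large random trees have little in common.

The main results of this paper show that it does neither. Draw two trees independently and uniformly, with respect to volume, from a ball about $o$. With probability tending to one, their geodesic exchanges all but a bounded number of edges at a single instant, and the tree at that instant has only *cherries*, that is, edges cutting off two leaves (Theorem 6.1). The number of these cherries is asymptotically Poisson with mean
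$$\Lambda=\frac{17}{16}+\frac1\pi .$$
The proportion of $\boldsymbol T_n$ taken up by the umbral set of such a random tree converges in probability to $e^{-\Lambda}$. Moreover, if $\alpha$ is the angle at $o$ between the two trees, then $n(\pi-\alpha)^2$ has an explicit compound Poisson limit (Theorem 6.2).

We first review the related literature. Owen and Provan [14] characterise geodesics in $\boldsymbol T_n$ by a weighted independent set problem, and their criterion is our starting point. Steel [15] shows that the number of edges common to two uniform binary trees is asymptotically Poisson with mean $1/8$. A common edge keeps the geodesic away from $o$, so this gives the asymptotic upper bound $e^{-1/8}\approx0.88$ for the mean umbral proportion. We know of no earlier positive lower bound. The largest co-dimension of a stratum met by a geodesic is called its depth in [13], where it is studied by simulation for small random ultrametric trees. Paths through the cone point are discussed for other metrics in [11] and [16]. In particular, [16] shows that a random tropical segment almost surely avoids the cone point when $n>4$.

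The constant $\Lambda$ comes from a local count. The main difficulty is to exclude short cuts that involve a positive fraction of the edges, and whether these exist depends quantitatively on the law of the edge lengths. We compare the squared lengths with more variable weights for which the cavity equations (cf. [2]) can be solved exactly. Exponential weights play a similar role in [10], but the uniqueness condition used there fails in our problem. As for matchings in [7], we must consider all solutions of period two. To derive the equations we use random pinning (cf. [9]), with a bound on second differences in the spirit of [8]. One of our recursions is of the type that governs parking on random trees [12].

Section 2 sets out the geodesic criterion and the random model. Section 3 solves the comparison problem, and Section 4 uses it to exclude large short cuts. Section 5 shows that the small ones come from cherries and counts them. The main theorems are in Section 6. The Appendix proves the facts that we need about uniform binary trees.

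## 2 Geodesics and random trees in $\boldsymbol T_n$

We count the root as a leaf, so that there are $N=n+1$ leaves, and take $N$ to be large. An internal edge splits the leaves into two sets. We represent it by the smaller one, its *cluster*, breaking a tie arbitrarily. The clusters of one tree are pairwise nested or disjoint, and each is the leaf set of a pendant rooted subtree. Two edges are incompatible exactly when their clusters meet without being nested.

Let $A$ and $B$ be families of clusters of trees $t$ and $t'$. The pair $(A,B)$ is *compatible* if every member of $A$ is compatible with every member of $B$. It is *separated* if every member of $A$ is disjoint from every member of $B$. A family *covers* the leaves in its members. The *weight* of an edge is its squared length. We write $W(A)=\|A\|^2$ for the total weight of $A$ in $t$, and $W'(B)=\|B\|^2$ for that of $B$ in $t'$.

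We use the following result of [14, Theorems 2.4, 2.5 and Section 4]. Let $t,t'$ be binary. Suppose that their non-common edges are partitioned into non-empty sets $A_1,\dots,A_k$ and $B_1,\dots,B_k$ such that

(P1) $(A_i,B_j)$ is compatible whenever $i>j$;

(P2) the ratios $r_i=\|A_i\|/\|B_i\|$ are non-decreasing;

(P3) $W(A)/W(A_i)+W'(B)/W'(B_i)\le1$ whenever $A\subseteq A_i$, $B\subseteq B_i$ and $(A,B)$ is compatible.

Then the edges present at time $s\in(0,1)$ on the geodesic from $t$ to $t'$ are the common edges, those of the $A_i$ with $r_i>s/(1-s)$, and those of the $B_i$ with $r_i<s/(1-s)$. Moreover,
$$d(t,t')^2=\sum_{i=1}^k(\|A_i\|+\|B_i\|)^2+\sum_{e\text{ common}}(|e|_t-|e|_{t'})^2. \tag{2.1}$$
The sequence of pairs $(A_i,B_i)$ is called the *support* of the geodesic.

Throughout, $\xi$ and $\xi'$ are independent random trees with density proportional to $e^{-\|t\|^2}$ with respect to volume, where $\|t\|=d(o,t)$. Their topologies are uniform among the $(2N-5)!!$ binary ones, and their weights are *iid* with $2W\sim\chi^2_1$. Since $\mathcal U_t$ is a cone,
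$$u(t)=P(\xi'\in\mathcal U_t)$$
is the proportion of any ball about $o$ that $\mathcal U_t$ takes up. Supports and angles are unchanged when either tree is rescaled, so our conclusions about them also hold for uniform points of such a ball.

We generate $\xi'$ by relabelling a tree $\xi'_0$ with an independent uniform permutation, and write $\mathcal G$ for the $\sigma$-field generated by $\xi$ and $\xi'_0$. Given $\mathcal G$, the leaves of the two trees are matched by a uniform bijection. An event holds *whp* if its probability tends to one as $N\to\infty$.

For a set $X$ of leaves, let $I(X)$ be the set of edges of $\xi$ that have, on each side, both a leaf in $X$ and a leaf outside $X$. Define $I'(X)$ in the same way for $\xi'$. For a family $B$ of clusters of $\xi'$, the set $\mathcal N(B)=\bigcup_{C\in B}I(C)$ consists of the edges of $\xi$ incompatible with some member of $B$. A *Galton–Watson tree* will always be one in which each vertex has zero or two children, with probability $1/2$ each. It is a.s. finite.

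**Lemma 2.1.** (a) *Choose a leaf of $\xi$ uniformly and pass through the successively larger clusters containing it. The subtrees branching off at these steps are asymptotically independent Galton–Watson trees. The same holds from a uniformly chosen cluster, whose own two subtrees are two further independent copies. Here the proportion of leaves, or clusters, showing any prescribed finite pattern converges in probability. In particular, for each $\epsilon>0$ there is a $K$ such that whp at most $\epsilon N$ clusters have more than $K$ leaves.*

(b) *Let $X$ be a fixed set of $L$ leaves, $2\le L\le(N-1)/2$, and let $y(X)\ge1$ be the number of vertices of degree two in the subtree of $\xi$ spanned by $X$. Then $|I(X)|\ge y(X)-1$ and*
$$P(y(X)=y)\le\Big(\frac{2L}N\Big)^{L-1}y\binom{y+2L-4}{y}. \tag{2.2}$$
*If $L=2$, then $|I(X)|=y(X)-1$, and $P(y(X)=y)\sim y/(2N)$ for fixed $y$.*

## 3 Separated families with exponential weights

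In this section the edges of both trees carry *iid* weights $Y$ in place of $W$, where $Y$ is zero with probability $1/2$ and standard exponential otherwise. Let
$$V=\max\{Y(A)+Y'(B):(A,B)\text{ separated}\}.$$
Taking all of one tree and none of the other gives $E[V]\ge(N-3)/2$. We shall show that asymptotically one can do no better.

Consider first a finite rooted binary tree with weights $Y_v$ at its internal vertices and *prices* $h_i\ge0$ at its leaves. One buys a set of leaves, pays their prices, and collects $Y_v$ for each $v$ all of whose leaves have been bought. The *cost* $\sigma_v$ is the amount by which the best profit in the subtree at $v$ falls if all its leaves must be bought. The *gain* $g_v$ is the amount by which the best profit outside that subtree rises if all its leaves are bought. If $v$ has children $a$ and $b$, then distinguishing whether or not $v$ is collected gives
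$$\sigma_v=(\sigma_a+\sigma_b-Y_v)_+,\qquad g_a=(g_v+Y_v-\sigma_b)_+, \tag{3.1}$$
with $\sigma_i=h_i$ at the leaves and $g=0$ at the root. We use (3.1) also for infinite prices. A purchase that collects $v$ falls short of the best profit by at least
$$\sigma_a+\sigma_b-Y_v-g_v. \tag{3.2}$$

Given a law $\nu$ on $[0,\infty]$, let $\sigma$ be the cost at the root of a Galton–Watson tree with *iid* weights $Y$ and *iid* prices of law $\nu$. With independent copies $Y_i$ and $\sigma_i$, put
$$g=\sup_{j\ge0}\sum_{i=1}^j(Y_i-\sigma_i), \tag{3.3}$$
and let $\Psi(\nu)$ be the law of $g$. Let $\Psi_K(\nu)$ be the law obtained by allowing only those $j$ for which the first $j$ Galton–Watson trees have fewer than $K$ leaves in all. Finally, let
$$w(\nu)=E\big[Y\,1_{\{Y+g\ge\sigma+\sigma'\}}\big]\le\tfrac12,$$
where $\sigma'$ is a copy of $\sigma$ and all four variables are independent.

**Lemma 3.1.** *If $\nu'=\Psi(\nu)$ and $\nu=\Psi(\nu')$, then $w(\nu)+w(\nu')\le1/2$.*

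*Proof.* By lack of memory, each strict record of the walk in (3.3) exceeds the previous one by a standard exponential amount. So $g$ is a geometric sum of exponentials. Thus, for some $\lambda,\mu\in[0,1]$,
$$\nu((x,\infty])=(1-\lambda)e^{-\lambda x},\qquad\nu'((x,\infty])=(1-\mu)e^{-\mu x},\qquad x\ge0 .$$
Let $\sigma$ and $g$ be built from $\nu$. If $\lambda=0$, then $\sigma=\infty$ and $g=0$, so that $w(\nu)=0$ and the result holds. If $\lambda=1$, then $\sigma=0$ and $g=\infty$, so that $\mu=0$. By symmetry we may therefore assume that $0<\lambda,\mu<1$.

Write $\varphi(s)=E[e^{-s\sigma}]$ and $c=\varphi(1)^2$. For $0<s<1$ and $x\ge0$,
$$E\big[e^{-s(x-Y)_+}\big]=\frac{(2-s)e^{-sx}-se^{-x}}{2(1-s)} .$$
Conditioning on whether the root is a leaf gives
$$2\varphi(s)=\frac{\lambda(1+s)}{\lambda+s}+\frac{(2-s)\varphi(s)^2-cs}{2(1-s)} .$$
On completing the square, this becomes
$$(\lambda+s)\{(2-s)\varphi(s)-2(1-s)\}^2=p(s), \tag{3.4}$$
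where
$$p(s)=(\lambda+s)\{4(1-s)^2+cs(2-s)\}-2\lambda(2-s)(1-s^2).$$

The sum of $g$ and an independent standard exponential is exponential with rate $\mu$. Hence $P(g+Y>x)=(1-\mu/2)e^{-\mu x}$. Since $g$ has the law of $(g+Y-\sigma)_+$,
$$1-\mu=P(g>0)=(1-\mu/2)\varphi(\mu). \tag{3.5}$$
So the left hand side of (3.4) has a double zero at $\mu$. As $p$ has degree at most three and $p(0)=0$, we have $p(s)=\beta s(s-\mu)^2$ for some $\beta$. Putting $s=2$ gives $\beta=2(2+\lambda)/(2-\mu)^2$. Putting $s=-\lambda$ and $s=1$ then gives
$$(1-\lambda^2)(2-\mu)^2=(\lambda+\mu)^2,\qquad c=\frac{2(2+\lambda)(1-\mu)^2}{(1+\lambda)(2-\mu)^2}. \tag{3.6}$$

The first equation also holds with $\lambda$ and $\mu$ exchanged. With $a=\lambda+\mu$, the difference of the two versions is $(\lambda-\mu)(4-5a+4\lambda\mu)=0$. Suppose that $4\lambda\mu=5a-4$. Then
$$(1-\lambda^2)(1-\mu^2)=(3a/4)^2,\qquad(2-\lambda)(2-\mu)=3-3a/4 .$$
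The product of the two versions gives $(3a/4)(3-3a/4)=a^2$, so $a=36/25$. But then $4\lambda\mu=16/5>a^2$, which is impossible.

Hence $\lambda=\mu$ and $(2-\lambda)\sqrt{1-\lambda^2}=2\lambda$. The left hand side is decreasing and exceeds $1.2$ at $0.55$, so $\lambda>0.55$. Weighting $Y$ by its value turns it into a sum of two standard exponentials. Adding $g$ to that sum gives a variable with tail $(e^{-\lambda x}-\lambda e^{-x})/(1-\lambda)$. Thus, by (3.5) and (3.6),
$$w(\nu)=w(\nu')=\frac{\varphi(\lambda)^2-\lambda c}{2(1-\lambda)}=\frac{1-\lambda}{(2-\lambda)^2}\cdot\frac{2-\lambda^2}{1+\lambda}.$$
Both factors are decreasing, and at $0.55$ their product is less than $0.235<1/4$. □

The laws on $[0,\infty]$ form a compact space. We metrise it by the $L^1$-Wasserstein distance $\rho$ between their images under $x\mapsto1-e^{-x}$.

**Lemma 3.2.** *For each $\epsilon>0$ there are $K_0$ and $\gamma>0$ such that, if $K\ge K_0$ and $\rho(\nu',\Psi_K(\nu))+\rho(\nu,\Psi_K(\nu'))<\gamma$, then $w(\nu)+w(\nu')\le1/2+\epsilon$.*

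*Proof.* Let $\nu_l\to\nu$ and $K_l\to\infty$. By compactness and Lemma 3.1, it suffices to show that $\Psi_{K_l}(\nu_l)\to\Psi(\nu)$ and $\limsup w(\nu_l)\le w(\nu)$.

The costs converge in distribution, since Galton–Watson trees are finite. So, for each $J$, does the maximum over $j\le J$ in (3.3), with or without the restriction imposed by $K_l$. If the limiting cost has $E[\sigma]\le1/2$, then $g=\infty$ a.s., and these lower bounds show that both $\Psi_{K_l}(\nu_l)$ and $\Psi(\nu_l)$ tend to $\Psi(\nu)$. Otherwise, there are $M,s>0$ with $E[e^{s(Y-\min\{\sigma,M\})}]<1$. This persists, with a uniform margin, for large $l$. The probability that some partial sum with $j>J$ is positive is then exponentially small in $J$, uniformly in large $l$, and the same conclusion follows.

Finally, the event in the definition of $w$ is closed, so that $\limsup w(\nu_l)\le w(\nu)$. □

We now show that the finite problem produces approximate solutions of the equations in Lemma 3.1.

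**Proposition 3.3.** *As $N\to\infty$, $E[V]/N\to1/2$.*

*Proof.* Fix $\epsilon>0$. Take $K\ge K_0$ so large that the clusters with more than $K$ leaves have expected total weight at most $\epsilon N$ for large $N$, and discard them. Each tree falls into *bushes*, its maximal pendant subtrees with at most $K$ leaves. A bush may be a single leaf.

Regard the two leaf sets as disjoint and matched by the random bijection. Unmatch $m$ uniformly chosen pairs and call their leaves *open*. These form a set $O$ in $\xi$ and a set $O'$ in $\xi'$. Choose $\theta$ uniformly in $[1/4,3/4]$ and, given $\theta$, give all leaves independent Bernoulli$(\theta)$ marks $\omega_i$.

A *state* assigns $0$ or $1$ to each leaf, with equal values on matched pairs and with the value $\omega_i$ on each open leaf $i$. It collects the clusters of $\xi$ on which it is identically $1$ and those of $\xi'$ on which it is identically $0$. Let $G(\omega)$ be the largest weight that a state collects. Then
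$$E[V]\le E[G]+\epsilon N+mK. \tag{3.7}$$

Write $D_iG$ for the change in $G$ when $\omega_i$ is raised from $0$ to $1$. The collected weight is a supermodular function of the state. The pointwise maximum and minimum of states for two sets of marks are states for the maximum and minimum of those marks. Hence $G$ is supermodular, that is, $D_iD_jG\ge0$ for $i\ne j$.

Let $\nu$ be the empirical law of $-D_iG$ over $i\in O'$, and $\nu'$ that of $D_iG$ over $i\in O$. Fix an optimal state, and let $G_1$ be the weight that it collects in $\xi$. We claim that
$$E[\rho(\nu',\Psi_K(\nu))]=o(1),\qquad E[G_1]/N\le E[w(\nu)]+o(1), \tag{3.8}$$
where in this proof $o(1)$ refers to $N\to\infty$ followed by $m\to\infty$. The same statements then hold with the trees exchanged. Lemma 3.2 and (3.7) give $\limsup E[V]/N\le1/2+2\epsilon$, as required. We prove (3.8) in three steps.

*Step 1: deleting bushes.* Fix $r$; constants in $O(\cdot)$ may depend on $K$ and $r$. Independently and uniformly, sample $r$ leaves from $O$ and $r$ leaves from all of $\xi$. Outside an event of probability $o(1)$, they lie in $2r$ different bushes, whose only open leaves are the first $r$ sampled leaves. Delete these bushes, and declare open the set $Q$ of leaves that were matched into them. Then $|Q|\le2rK$. Let $G^0(\omega)$ be the optimum of this reduced system.

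Given the reduced system, the marks and the deleted bushes, the leaves of $Q$ form a uniformly random ordered sample, without replacement, from $O'\cup Q$. This is because the unrevealed part of the bijection is uniform.

For a fixed reduced system, the mean $F(\theta)$ of $G^0$ over the marks is a polynomial in $\theta$, and
$$F''(\theta)=\sum_{i\ne j}E_\theta[D_iD_jG^0],$$
the sum being over open leaves. Each term is non-negative. Also $\int_0^1F''=F'(1)-F'(0)$ is at most the sum, over open leaves, of the weights of their bushes, which has mean $O(m)$. Averaging over $\theta$, we find that $D_iD_jG^0$ has mean $O(1/m)$ for a uniformly chosen pair in $O'\cup Q$.

Choose $j$ uniformly in $O'$. Let $\Delta$ be the largest mixed second difference of $G^0$ in two coordinates from $Q\cup\{j\}$, over all ways of resetting the marks on that set. Each resetting has conditional probability at least $4^{-2rK-1}$, so $E[\Delta]=O(1/m)$. As a function of the marks on $Q\cup\{j\}$, the optimum $G^0$ is within $O(\Delta)$ of an affine function with slopes $-h_q$, where
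$$h_q=-D_qG^0(\omega)\ge0 .$$

Now $G$ is the maximum, over the values on $Q$, of $G^0$ plus the weight collected in the deleted bushes. Up to an error $O(\Delta)$, this maximisation splits into the purchasing problems for the separate deleted bushes, the leaf matched to $q$ having price $h_q$. In particular $-D_jG=h_j+O(\Delta)$. So, if $\nu^0$ is the empirical law of $h_q$ over $O'\cup Q$, then
$$E[\rho(\nu,\nu^0)]=o(1). \tag{3.9}$$
Given the reduced system, the marks and the deleted bushes, the prices $(h_q)_{q\in Q}$ are within $O(1/m)$, in total variation, of an *iid* sample from $\nu^0$.

*Step 2: the first claim.* For each sampled open leaf $i$ we have $D_iG=g_i+O(\Delta)$, where $g_i$ is the gain at $i$ in its bush. By Lemma 2.1(a), the $r$ weighted bushes, with their sampled leaves, are asymptotically *iid*. By (3.1), the gain in the limiting bush, with *iid* prices of any law $\tau$, has law $\Psi_K(\tau)$.

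There are finitely many shapes of bush, and the gain is Lipschitz in the weights, uniformly in the prices. So the law of large numbers holds uniformly in $\tau$: the average over the $r$ bushes of the conditional law of the gain is close to $\Psi_K(\tau)$ for all $\tau$ at once, with an expected error that vanishes as $r\to\infty$. We may therefore take $\tau=\nu^0$.

The empirical law of $r$ independent variables is within $r^{-1/2}$ of their average law, in expected $\rho$-distance. Hence the empirical law of the sampled $D_iG$ is close to $\Psi_K(\nu^0)$. It is also close to $\nu'$, from which these values were sampled. Since $\Psi_K$ is uniformly continuous, (3.9) shows that $E[\rho(\nu',\Psi_K(\nu))]$ is at most $o(1)$ plus a term that vanishes as $r\to\infty$. This expectation does not depend on $r$, so the first claim follows.

*Step 3: the second claim.* For a leaf $i$ of $\xi$, let $a_i$ be the weight that the optimal state collects in the bush of $i$, divided by the number $k_i$ of leaves of that bush. The average of $a_i$ over the second sample has mean $E[G_1]/N$.

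Fix $\zeta>0$, and let $f$ be $0$ on $[-\infty,-2\zeta]$, $1$ on $[-\zeta,\infty)$ and linear in between. In each deleted bush the optimal state is within $O(\Delta)$ of the best purchase. So by (3.2), outside an event of probability $o(1)$,
$$a_i\le\frac1{k_i}\sum_vY_v\,f(Y_v+g_v-\sigma_a-\sigma_b), \tag{3.10}$$
where $v$ runs over the internal vertices of the bush and $a,b$ are its children. Both sides are bounded by the weight of the bush, which has bounded second moment, so the exceptional event contributes $o(1)$.

Let $w_{K,\zeta}(\tau)$ be the mean of the right hand side for the limiting bush with *iid* prices of law $\tau$. It is continuous, and so uniformly continuous, in $\tau$. The right hand side of (3.10) is locally Lipschitz in the weights, uniformly in the prices. The argument of Step 2 therefore gives $E[G_1]/N\le E[w_{K,\zeta}(\nu)]+o(1)$.

The factor $1/k_i$ converts an average over leaves into an average over clusters. Apply Lemma 2.1(a) at a uniform cluster and drop the restrictions on size, which can only increase the result. This gives
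$$w_{K,\zeta}(\nu)\le E\big[Y\,1_{\{Y+g+2\zeta\ge\sigma+\sigma'\}}\big]\le w(\nu)+\zeta,$$
the last step because $ye^{-y}\le1$. As $\zeta$ is arbitrary, (3.8) follows. □

Note that a computation such as that in Lemma 3.1 cannot be avoided. If $Y$ is non-zero only with a small probability, then most small clusters of positive weight meet no such cluster of the other tree, and $V$ is nearly twice the weight of one tree.

## 4 Large compatible families

We return to the weights $W$. We first check that a family covering many leaves is incompatible with many edges.

**Lemma 4.1.** *For all $\epsilon,\zeta>0$ there is a $\delta>0$ such that, for large $N$ and with probability at least $1-\zeta$, every family $B$ of clusters of $\xi'$ covering more than $\epsilon N$ leaves has $|\mathcal N(B)|\ge\delta N$.*

*Proof.* For a leaf $i$, let $C_i$ be the smallest cluster of $\xi$ that contains $i$ and has at least $k$ leaves. Call $i$ *good* if $C_i$ exists, has at most $K$ leaves, contains no cherry of $\xi'$ and lies in no cluster of $\xi'$.

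The maximal clusters of $\xi'$ are disjoint and have at most $N/2$ leaves. So a given set of at least $k$ leaves lies in one of them with probability at most $2^{1-k}$. A given set of at most $K$ leaves contains a cherry of $\xi'$ with probability $O(1/N)$, by (2.2). By Lemma 2.1(a), we can thus choose $k$, and then $K$, so that the expected number of leaves that are not good is at most $\epsilon\zeta N/2$. With probability at least $1-\zeta$ there are at most $\epsilon N/2$ of them.

If $B$ covers a good leaf $i$, then $C_i\in\mathcal N(B)$. So we may take $\delta=\epsilon/(2K)$. □

The weights $W$ are conditional means of the weights $Y$. The extra randomness in $Y$ turns Proposition 3.3 into a strict inequality.

**Proposition 4.2.** *For each $\delta>0$ there is an $\eta>0$ such that whp every compatible pair $(A,B)$, in which $A$ and $B$ each omit at least $\delta N$ edges of their trees, satisfies*
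$$W(A)+W'(B)\le(\tfrac12-\eta)N .$$

*Proof.* Using polar coordinates for a planar Gaussian, write each weight as $W_C=R_C\cos^2\Theta_C$, where $R_C$ is standard exponential and $\Theta_C$ is an independent uniform angle. Independently for each edge, put $Y_C=R_C$ with probability $\cos^2\Theta_C$, and $Y_C=0$ otherwise. These weights have the law used in Section 3.

Let $\bar V$ be the conditional mean of $V$ given the topologies and all the $R_C$ and $\Theta_C$. Then $\bar V\ge\|\xi\|^2$, and the difference has mean $o(N)$ by Proposition 3.3. So $\bar V/N\to1/2$ in probability.

Suppose first that $(A,B)$ is separated. It remains so if we remove from $B$ its members with $Y'=0$, and then add to $A$ every cluster disjoint from what is left of $B$. Taking conditional means gives
$$\bar V\ge W(A)+W'(B)+\sum_{C\notin A}W_C\prod_{C'\in B:\,C'\cap C\ne\emptyset}\sin^2\Theta_{C'}. \tag{4.1}$$
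We show that this sum, or its analogue with the trees exchanged, is of order $N$.

Choose $k$ so that whp each tree has at most $\delta N/2$ clusters with more than $k$ leaves, and put $\gamma=\delta/(4k)$. In either tree, a union of clusters of size greater than $M$ is a union of at most $N/M$ of them, so there are at most $(eM)^{N/M}$ such unions. Two given sets of at least $\gamma N$ leaves are disjoint under the random bijection with probability at most $e^{-\gamma^2N}$. Fix $M$ with $2\log(eM)/M<\gamma^2$. Then whp, in every separated pair, one of the two families has the property that its members of size greater than $M$ cover fewer than $\gamma N$ leaves. Say that it is $B$.

Each leaf lies in fewer than $k$ clusters of $\xi$ of size at most $k$. So at least $\delta N/4$ clusters $C\notin A$ of size at most $k$ meet only members of $B$ of size at most $M$. Each such $C$ meets at most $kM$ of these members, and each of these members meets at most $kM$ such $C$.

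Choose $a\in(0,1)$ so that whp at most $\delta N/(16kM)$ clusters of each tree have $W<a$ or $\sin^2\Theta<a$. Then at least $\delta N/8$ terms of the sum in (4.1) are at least $a^{kM+1}$. Put $3\eta=\delta a^{kM+1}/8$. It follows that whp $W(A)+W'(B)\le(\frac12-2\eta)N$ for all the separated pairs in question.

Now let $(A,B)$ be compatible. Choose $K$ so that whp the clusters of size greater than $K$ weigh at most $\eta N/2$ in all, and remove them from $A$ and $B$. Remove also the remaining clusters that contain a cherry of the other tree. By (2.2), the expected total weight of all clusters of this kind is bounded. If two clusters from different trees are nested, the larger contains a cherry of the other tree. So what remains is separated, and the result follows. □

## 5 Small families and cherries

For a set $X$ of leaves, let $W'[X]$ be the total weight of the clusters of $\xi'$ contained in $X$. There are fewer than $|X|$ of them. We have $E[e^{W/2}]=\sqrt2$ and $E[e^{-W/4}]=\vartheta$, where $\vartheta=\sqrt{4/5}$. So Markov's inequality gives, for $M\ge0$,
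$$P\big(W(I(X))\le2W'[X]+M\ \big|\ \text{topologies}\big)\le e^{M/4}\,2^{|X|/2}\,\vartheta^{|I(X)|}. \tag{5.1}$$

**Lemma 5.1.** *There is an $\epsilon>0$ such that, for every fixed $M\ge0$, whp*
$$W(I(X))>2W'[X]+M$$
*for all unions $X$ of clusters of $\xi'$ with $3\le|X|\le\epsilon N$.*

*Proof.* We have
$$\sum_{y\ge1}y\binom{y+2L-4}y\vartheta^{y-1}=(2L-3)(1-\vartheta)^{-(2L-2)} .$$
Condition on the topology of $\xi'$. By Lemma 2.1(b) and (5.1), a given $X$ of size $L$ fails with probability at most $e^{M/4}c_1^L(L/N)^{L-1}$, where $c_1$ is an absolute constant.

A union of size $L$ is a union of at most $\lfloor L/2\rfloor$ clusters, so there are at most $(3eN/L)^{\lfloor L/2\rfloor}$ of them. Also $L-1-\lfloor L/2\rfloor\ge L/4$ for $L\ge3$. The probability of any failure is therefore at most
$$e^{M/4}\sum_{3\le L\le\epsilon N}\{c_2(L/N)^{1/4}\}^L,$$
with $c_2$ absolute. If $\epsilon<1/3$ and $c_2\epsilon^{1/4}\le1/2$, this tends to zero by dominated convergence. □

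The lemma fails for sets of size two, and this is the source of $\Lambda$. Give each pair $X$ of leaves the *signature* $(j,x;j',x')$ defined as follows. Put $j=|I(X)|$, so that $j=0$ exactly when $X$ is a cherry of $\xi$. Let $x$ be the weight of that cherry if $j=0$, and $W(I(X))$ otherwise. Define $j'$ and $x'$ in the same way from $\xi'$. We call $X$ *$J$-short* if $j,j'\le J$.

**Lemma 5.2.** *Fix $J$. The conditional law, given $\mathcal G$, of the signatures of the $J$-short pairs converges weakly, in probability, to that of a Poisson process. In this process the mean number of points with given $j,j'$ is $(j+1)(j'+1)/8$, and for these points $2x$ and $2x'$ are independent chi-squared variables with $\max\{j,1\}$ and $\max\{j',1\}$ degrees of freedom. Moreover, whp the paths joining the leaves of distinct $J$-short pairs are vertex-disjoint in each tree.*

*Proof.* Let $H$ be the graph on the leaves of $\xi$ whose edges are the pairs with $j\le J$, and define $H'$ similarly. Each vertex of $\xi$ lies on a bounded number of the corresponding paths. In particular, $H$ has bounded degrees.

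Consider the number of edges of $H$ with a given $j$, divided by $N$. The contribution of pairs lying in a cluster of size at most $K$ converges in probability to a constant, by Lemma 2.1(a). The path of any other pair passes through an internal vertex outside the subtrees of these clusters. The number of such vertices is one more than the number of clusters of size greater than $K$, so their contribution is small for large $K$. Hence the whole quantity converges in probability to a constant. As it is bounded, Lemma 2.1(b) identifies the constant as $(j+1)/4$. Each weight affects a bounded number of signatures. So, by Chebyshev's inequality, the empirical law of $2x$ over these edges converges to the stated chi-squared law.

Given $\mathcal G$, the $J$-short pairs are the edges of $H$ that the bijection carries to edges of $H'$. We compute the joint factorial moments of their counts in disjoint product sets of signatures. An $s$-tuple of distinct edges, forming a graph with $v$ vertices and $c$ components, can be chosen in $O(N^c)$ ways in $H$. Its image can be chosen in $O(N^c)$ ways in $H'$, and each choice has probability $O(N^{-v})$. So only tuples of disjoint edges contribute in the limit. One such tuple is carried to another with probability $(2/N^2)^s(1+o(1))$. The moments therefore converge to those of the stated process, since
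$$2\cdot\frac{j+1}4\cdot\frac{j'+1}4=\frac{(j+1)(j'+1)}8 .$$

Finally, there are $O(N)$ pairs of edges of $H$ whose paths meet. Both members of such a pair are carried to edges of $H'$ with probability $O(N^{-2})$, whether or not they share a leaf. The same holds with the trees exchanged. □

We call a pair of leaves *exceptional*

- of type 0 if $j=j'=0$;
- of type 1 if $j'=0<j$ and $x<x'$;
- of type 2 if $j=0<j'$ and $x'<x$.

Thus an exceptional pair is either a common cherry, or a cherry of one tree that outweighs the edges of the other tree incompatible with it, taken together. The edges whose weights make up $x$ and $x'$ are said to *belong* to the pair.

By (2.2), (5.1) and the independence of the trees, there is an absolute constant $c_3$ such that
$$E\big[\#\{X:\ j'=0,\ j>J,\ x\le2x'+M\}\big]\le c_3\,e^{M/4}\sum_{j>J}(j+1)\vartheta^j. \tag{5.2}$$
This tends to zero as $J\to\infty$, uniformly in $N$. So the Poisson convergence in Lemma 5.2 extends to all the exceptional pairs.

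**Corollary 5.3.** *The conditional law, given $\mathcal G$, of the number of exceptional pairs converges in probability to the Poisson law with mean $\Lambda=17/16+1/\pi$.*

*Proof.* Let $p_j=P(\chi^2_j<\chi^2_1)$ for independent variables, and $p_0=1$. The limiting mean is
$$\frac18+2\sum_{j\ge1}\frac{j+1}8\,p_j=\frac14\sum_{j\ge0}(j+1)p_j-\frac18 .$$
Write $\chi^2_1$ as $\chi^2_2\sin^2\phi$, with $\phi$ independent and uniform on $[0,\pi/2]$, and put $s=\sin\phi$. Then
$$p_j=E\big[e^{-\chi^2_j/(2s^2)}\big]=\frac2\pi\int_0^{\pi/2}\Big(\frac s{\sqrt{1+s^2}}\Big)^jd\phi .$$
Summing under the integral,
$$\begin{aligned}\sum_{j\ge0}(j+1)p_j&=\frac2\pi\int_0^{\pi/2}\big\{1+3s^2+2s^4+2s(1+s^2)^{3/2}\big\}\,d\phi\\&=\frac{13}4+\frac4\pi\int_0^1(2-z^2)^{3/2}\,dz=\frac{19}4+\frac4\pi .\end{aligned}$$
The result follows. □

## 6 The umbral set in $\boldsymbol T_n$

We can now show that the exceptional pairs account for the whole departure of the geodesic from the cone point. Let $A_*$ and $B_*$ be the sets of edges of $\xi$ and $\xi'$ that belong to no exceptional pair.

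**Theorem 6.1.** *Let $\xi,\xi'$ be independent with density proportional to $e^{-\|t\|^2}$ on $\boldsymbol T_n$. With probability tending to one, their common edges are the exceptional pairs of type 0, and the support of their geodesic consists, in order, of*

(a) *the pairs $(I(X),\{X\})$, for $X$ of type 1, arranged by increasing ratio;*

(b) *the pair $(A_*,B_*)$;*

(c) *the pairs $(\{X\},I'(X))$, for $X$ of type 2, arranged by increasing ratio.*

*Proof.* Take $\epsilon$ from Lemma 5.1 and fix $\zeta>0$. Take $\delta$ from Lemma 4.1 and $\eta$ from Proposition 4.2. By Lemma 5.2 and (5.2), we can choose $M$ so that, with probability at least $1-\zeta$, the edges belonging to exceptional pairs weigh at most $M$. Then choose $J$ so that the right hand side of (5.2) is at most $\zeta$. For large $N$, outside an event of probability at most $6\zeta$, the following all hold, for both orders of the trees:

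- this bound on the weight is satisfied;
- the set in (5.2) is empty;
- the conclusions of Lemma 4.1, Proposition 4.2 and Lemma 5.1 hold;
- the paths of distinct $J$-short pairs are vertex-disjoint.

We work on this event.

All exceptional pairs are then $J$-short. The edge of a cherry ends at the middle vertex of its path. So disjointness of the paths shows that, if $X$ is $J$-short, then $I(X)$ and $I'(X)$ contain no edge belonging to a different exceptional pair. In particular the listed sets are disjoint. A common edge with cluster $X$ has $I(X)=\emptyset$, so Lemmas 4.1 and 5.1 force $|X|=2$. The listed sets therefore partition the non-common edges.

A cherry $X$ of type 1 is incompatible only with $I(X)$, and one of type 2 only with $I'(X)$. This gives (P1), and (P3) is immediate for the pairs in (a) and (c). Both $W(A_*)/N$ and $W'(B_*)/N$ tend to $1/2$ in probability, so that
$$\kappa=W(A_*)/W'(B_*)\to1 .$$
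The limiting process in Lemma 5.2 is finite and has no point with $x=x'$. Hence whp $1/2<\kappa<2$, and no $J$-short pair has $x/x'$ in the closed interval between $1$ and $\kappa$. This gives (P2).

It remains to check (P3) for $(A_*,B_*)$. Suppose that a compatible pair $(A,B)$ violates it. If both families covered more than $\epsilon N$ leaves, each would omit at least $\delta N$ edges, by Lemma 4.1. Proposition 4.2 would then give $W(A)+W'(B)\le(\frac12-\eta)N$, which whp excludes a violation. So, by symmetry, we may assume that $B$ covers at most $\epsilon N$ leaves. Since $\mathcal N(B)$ is disjoint from $A$,
$$W(\mathcal N(B)\cap A_*)<\kappa\,W'(B). \tag{6.1}$$
Replace $B$ by a minimal subfamily satisfying (6.1), and let $X$ be the set that it covers.

The subtrees of $\xi$ spanned by the members of $B$ have a connected union. Otherwise $B$ would split into two parts with disjoint sets $\mathcal N(\cdot)$, and one part would satisfy (6.1). This union therefore contains the subtree spanned by $X$. So an edge of $I(X)$ separates two leaves of some member of $B$, and it has leaves outside $X$ on both sides. Thus $I(X)\subseteq\mathcal N(B)$, and
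$$W(I(X))\le\kappa W'(B)+M\le2W'[X]+M .$$

By Lemma 5.1, $|X|=2$, so that $B$ consists of the single cherry $X$. By the choice of $J$ it is $J$-short, and it is not exceptional because it lies in $B_*$. Hence $j\ge1$, $x\ge x'$ and $I(X)\subseteq A_*$. Then (6.1) reads $x'\le x<\kappa x'$, which we have excluded. Since $\zeta$ is arbitrary, the theorem follows. □

Let $Z$ be the least dimension of a stratum met by the geodesic from $\xi$ to $\xi'$, so that $Z=0$ exactly when $\xi'\in\mathcal U_\xi$. Let $\alpha\in[0,\pi]$ be the angle between the two trees at $o$.

**Theorem 6.2.** *Let $\xi,\xi'$ be independent and uniform in a ball about the cone point of $\boldsymbol T_n$, or distributed as in Theorem 6.1. As $n\to\infty$, the following hold.*

(a) *For each $k\ge0$, $P(Z=k\mid\xi)\to e^{-\Lambda}\Lambda^k/k!$ in probability. In particular,*
$$u(\xi)\xrightarrow{P}\exp\Big(-\frac{17}{16}-\frac1\pi\Big),$$
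*and the proportion of pairs of trees whose geodesic passes through $o$ has the same limit.*

(b) *We have*
$$n(\pi-\alpha)^2\xrightarrow{d}\sum_{l=1}^{Z_0}(U_{0l}+U'_{0l})^2+\sum_{j\ge1}\sum_{l=1}^{Z_j}(U_{jl}-U'_{jl})_+^2 .$$
*Here $Z_0$ is Poisson with mean $1/8$, and $Z_j$ is Poisson with mean $(j+1)/4$ for $j\ge1$. The variables $U_{jl}$ and $U'_{jl}$ are square roots of chi-squared variables with $1$ and $\max\{j,1\}$ degrees of freedom respectively, and all the variables are independent.*

*Proof.* By scale invariance we may use the law in Theorem 6.1.

(a) Whp, at the instant when $A_*$ is exchanged for $B_*$, the edges present are exactly the exceptional cherries. At every other time, all of $A_*$ or all of $B_*$ is present. So whp $Z$ is the number of exceptional pairs. Now apply Corollary 5.3, recalling that $\xi$ is $\mathcal G$-measurable.

(b) Since $\boldsymbol T_n$ is a cone, $d(\xi,\xi')^2=\|\xi\|^2+\|\xi'\|^2-2\|\xi\|\|\xi'\|\cos\alpha$. Combining this with (2.1),
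$$2\|\xi\|\|\xi'\|(1+\cos\alpha)=\sum_i(\|A_i\|-\|B_i\|)^2+\sum_{e\text{ common}}(|e|_\xi+|e|_{\xi'})^2-(\|\xi\|-\|\xi'\|)^2 .$$
The difference $\|\xi\|-\|\xi'\|$ is bounded in probability, while $\|\xi\|-\|A_*\|$ and $\|\xi'\|-\|B_*\|$ tend to zero in probability. So the term for $(A_*,B_*)$ cancels the last term in the limit. What remains is the sum of $(\sqrt x+\sqrt{x'})^2$ over the pairs of type 0 and of $(\sqrt x-\sqrt{x'})^2$ over those of types 1 and 2. By Lemma 5.2 and (5.2), this converges in distribution to half of the stated variable.

Finally, $2\|\xi\|\|\xi'\|/n\to1$ in probability. Hence $\alpha\to\pi$, and the result follows from $1+\cos\alpha\sim(\pi-\alpha)^2/2$. □

We note finally that, in contrast with $\boldsymbol T_4$, the restriction to typical trees in (a) is needed. If the only internal edge of $t$ is a cherry, a binary tree can lie in $\mathcal U_t$ only if all its internal edges separate the two leaves of that cherry. Then $u(t)\le(N-2)!/(2N-5)!!$, which tends to zero.

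## Appendix: Uniform binary trees

We prove Lemma 2.1. Part (a) is an instance of the theory of fringe subtrees in [1], and has the following direct proof.

Contracting a pendant subtree to a leaf shows that a given rooted binary tree, on a given set of $k$ leaves, is pendant in $\xi$ with probability
$$\frac{(2N-2k-3)!!}{(2N-5)!!}\sim(2N)^{1-k}.$$
For two such trees on disjoint sets, the probability is asymptotic to $(2N)^{2-2k}$. Two different ones on overlapping sets cannot both occur when $N>2k$. Order the two children of each vertex at random. By Chebyshev's inequality, the number of pendant copies of a given ordered tree with $v=2k-1$ vertices, divided by $N$, tends in probability to $2\cdot2^{-v}$. The Galton–Watson probability of that tree is $2^{-v}$.

A leaf, together with $j$ successive ancestors at which subtrees with $v_1,\dots,v_j$ vertices branch off, forms a tree with $1+j+\sum v_i$ vertices. There are $2^j$ choices of sides for these subtrees. So this pattern has limiting frequency $\prod2^{-v_i}$, as stated. The count from a cluster is the same, with two further subtrees. The limiting frequencies of the finite shapes of a cluster sum to one, which gives the last assertion of (a).

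For (b), a rooted subtree with no leaf in $X$ is attached at each of the $y$ vertices of degree two. The subtree joining these vertices has at least $y-1$ edges, all of which lie in $I(X)$. When $L=2$ it has exactly $y-1$ edges, and these form all of $I(X)$.

A topology with $y(X)=y$ is specified by three choices. There are $(2L-5)!!$ binary trees on $X$, where $(-1)!!=1$. There are $\binom{y+2L-4}y$ ways of placing $y$ vertices on the $2L-3$ edges of such a tree. Lastly, we need an ordered forest of $y$ rooted binary trees on the other $m=N-L$ leaves. By Lagrange inversion, the number of these is
$$m!\,[z^m]\big(1-\sqrt{1-2z}\big)^y=y\,b_y,\qquad b_y=\frac{(2m-y-1)!}{(m-y)!\,2^{m-y}} .$$
Here $b_1=(2m-3)!!$ and $b_{y+1}/b_y=2(m-y)/(2m-y-1)\le1$. Hence
$$P(y(X)=y)\le(2L-5)!!\ y\binom{y+2L-4}y\frac{(2N-2L-3)!!}{(2N-5)!!},$$
with asymptotic equality for fixed $L$ and $y$. The last fraction is the reciprocal of a product of $L-1$ factors, each at least $N$, and $(2L-5)!!\le(2L)^{L-1}$. This gives (2.2). For $L=2$ the right hand side is $y/(2N-5)$, which completes the proof.
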